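# What FastGCN Sees: Counting Bipartite Patterns via Sampling Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

FastGCN, proposed by Chen, Ma and Xiao, replaces each layer of a graph convolutional network (GCN) by an average over independently sampled vertices. With the weights fixed it converges to GCN, and its noise has accordingly been studied as an error. We ask what it can compute when the weights are free to use this noise. We prove that FastGCN estimates exactly the limits of linear combinations of homomorphism densities of *bipartite* graphs, whereas GCN is confined to trees. A single forward pass, without random features, estimates the density of any rooted bipartite pattern with error $O(k^{-1/2})$, where $k$ bounds the expected number of sampled neighbors of a vertex. This rate is optimal at fixed depth. It holds uniformly over all graphs in the dense scaling, and over all nearly regular graphs however sparse. We also show that the minimum FastGCN loss need not converge to the minimum GCN loss. Its limit changes when the weight norm passes the square root of the sample size, and we determine the limit on both sides.

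## 1 Introduction

Large graphs are seldom given to a neural network in full. The graph convolutional network of Kipf & Welling (2017),
$$H^{(l+1)}=\sigma(\hat AH^{(l)}W^{(l)}),$$
touches a rapidly growing neighborhood as layers are added, so in practice it is sampled. FastGCN (Chen et al., 2018) regards each layer as an integral over vertices and evaluates it on $t$ random vertices, drawn afresh for that layer. The method is justified by consistency: for fixed weights, the sampled loss tends to the GCN loss as $t\to\infty$.

The weights, however, are chosen after $t$ is. Moreover, the noise of FastGCN has structure. All vertices of a layer consult the same sample, so two vertices with similar neighborhoods make similar errors. The noise thus carries information about common neighbors, which GCN cannot detect. This raises a question. *Regarded as a model in its own right, what can FastGCN compute?*

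We show that three layers of noise give the vertices names, which are accurate enough for later layers to recognize when two paths meet. FastGCN can therefore count even cycles, and indeed every bipartite pattern, at the Monte Carlo rate. On the other hand, the independence of the layers prevents it from recognizing a vertex in two consecutive layers, and it cannot count any pattern with an odd cycle. These two facts characterize its expressive power (Theorem 4). The same phenomenon affects training. On a fixed graph, the best FastGCN loss can tend to zero while no GCN of any size improves on a constant prediction (Theorem 6).

## 2 Related Work

One line of work treats sampling as an approximation. Chen & Luss (2018) analyze descent with consistent gradients, and Sato et al. (2022) bound the error of neighbor sampling. For infinitely wide networks in the kernel regime, Niu et al. (2025) show that different samplers learn different predictors, which agree as the sample size grows. Wang et al. (2026) find that random node sampling changes the training objective. Our Theorem 6 shows that the difference can persist in the limit of large samples.

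Another line concerns expressive power. Message passing is bounded by color refinement (Xu et al., 2019; Morris et al., 2019), which corresponds to homomorphisms from trees (Dvořák, 2010; Dell et al., 2018). Böker et al. (2023), building on Grebík & Rocha (2022), give the form of this correspondence that is uniform in the graph size. Zhang et al. (2024) classify stronger architectures by the patterns they count. Homomorphisms from bipartite graphs classically correspond to the bipartite double cover $G\times K_2$ (Dvořák, 2010; Lovász, 2012). Independent random features are known to overcome color refinement (Sato et al., 2021; Abboud et al., 2021), and Nerem et al. (2026) study their power across graph sizes. FastGCN has no such features. Its noise is filtered through the graph, and vertices with equal neighborhoods are never separated.

The closest work is DropGNN (Papp et al., 2021), to which we owe the idea that removing random vertices adds expressive power. It aggregates many runs, whose number grows with the size of the neighborhood, and its completeness result uses port numbers. We treat one run of an existing sampler and obtain an exact characterization with an optimal rate. Naming vertices by degree fluctuations goes back to Babai, Erdős & Selkow (1980), who assume independent random edges. Here the edges are arbitrary.

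## 3 Expressive Power of Sampling

We use the probability model of Chen et al. (2018). A graph $G$ is a probability space $(V,P)$ with a symmetric, jointly measurable adjacency function $A:V^2\to\{0,1\}$. Loops are allowed, and a finite graph carries the uniform measure. The degree of $u$ is the measure $P(N(u))$ of its neighborhood.

Let $\mathcal G_1$ be the class of all graphs. For $0<p<1$, let $\mathcal G_p$ be the class of graphs whose degrees all lie in $[p/4,p]$. On $\mathcal G_p$ we use the kernel $\hat A=A/p$. For a $p$-regular graph this is the usual symmetric normalization, and the importance distribution of FastGCN is $P$ itself.

A network of depth $M$ draws independent samples $u^{(l)}_1,\dots,u^{(l)}_t\sim P$ for $l=0,\dots,M-1$ and computes
$$h^{(0)}\equiv1,\qquad h^{(l+1)}(v)=\sigma\Big(\frac1t\sum_{j=1}^t\hat A(v,u^{(l)}_j)\,h^{(l)}(u^{(l)}_j)\,W^{(l)}+\beta^{(l)}\Big).\tag{1}$$
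Here $\sigma$ is the ReLU, and we have included the customary biases. The output $\hat f(v)$ is the scalar $h^{(M)}(v)W^{(M)}+\beta^{(M)}$, clipped to $[0,1]$. The input is constant, so that all information comes from the graph; features are added in Section 3.2. We write
$$k=tp$$
and assume $k\ge1$. For a vertex parameter $f(G,v)\in[0,1]$, measurable in $v$, define
$$\operatorname{err}(\hat f,f)=\sup_{G\in\mathcal G_p}\int \mathrm E\,|\hat f(v)-f(G,v)|\,dP(v).$$
One set of weights must thus serve every graph in the class.

A *pattern* is a finite connected simple graph $F$ with a root $o$. Let $m$ be the number of its other vertices and $r$ their largest distance from $o$. Its density at $v$ is
$$\tau_F(G,v)=p^{-m}\int\prod_{ab\in E(F)}A(u_a,u_b)\prod_{a\ne o}dP(u_a),\qquad u_o=v .$$
Keeping only the edges of a spanning tree shows that $\tau_F\le 1$. Our main result follows. All proofs are in the appendix.

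**Theorem 1.** *Let $F$ be a bipartite pattern and $M\ge r+3$. There is a constant $C=C(F,M)$ such that, for all $p$ and $t$, some network of depth $M$, with widths and weights bounded by $Ck^C$, satisfies*
$$\operatorname{err}(\hat f,\tau_F)\le Ck^{-1/2}.$$

The size and the sparsity of the graph enter only through $k$. The rate cannot be improved.

**Proposition 2.** *If $m\ge1$, every network of depth $M$ has $\operatorname{err}(\hat f,\tau_F)\ge 0.3^m/(9\sqrt{Mk})$.*

Conversely, bipartite patterns account for everything that the network does on average.

**Proposition 3.** *For every network, $\mathrm E\hat f(v)$ is a finite linear combination of densities $\tau_F(G,v)$ of bipartite patterns, with coefficients independent of $G$ and $v$.*

Fix $p$, and call $f$ *estimable* if $\operatorname{err}(\hat f,f)$ can be made arbitrarily small by a choice of depth, sample size and weights.

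**Theorem 4.** *A parameter is estimable if and only if it is a limit of linear combinations of densities of bipartite patterns, in the seminorm $\sup_{G\in\mathcal G_p}\int|\cdot|\,dP$. A single density $\tau_F$ is estimable if and only if $F$ is bipartite.*

### 3.1 Names from Noise

A forward pass at $v$ takes place on a layered *sampled graph*. Level $M$ contains the root $v$, and level $l<M$ contains one node for each sample $u^{(l)}_j$. The children of a node are the adjacent nodes one level down. A node is *reachable* if a downward path leads to it from the root. The output depends only on the reachable part.

What a vertex knows at level $l$ is recorded by its *color*. The color $c_0$ is constant, and $c_{l+1}(u)$ is the multiset of the colors $c_l(s)$ of the level-$l$ nodes $s$ adjacent to $u$. We write $c[c']$ for the multiplicity of $c'$ in $c$.

Place each vertex $a$ of a bipartite pattern at level $M-\operatorname{dist}(o,a)$. Every edge then joins consecutive levels, and every $a\ne o$ has a nonempty set $\operatorname{par}(a)$ of neighbors one level up. To count images of $F$, one needs the number of common children of several nodes. Colors do not supply this number. We estimate it by the smallest of the nodes' counts in each color:
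$$T=k^{-m}\sum_{(c_a)_{a\neq o}}\ \prod_{a\ne o}\ \min_{b\in\operatorname{par}(a)}c_b[c_a],\qquad c_o=c_M(v).\tag{2}$$
Each $c_a$ ranges over the colors of its level. The quantity $T$ is a function of the root color alone.

The minimum overcounts only when two nodes have private children of equal color. Let $Z_l(u,u')$ be the number of pairs $(s,s')$ of level-$l$ nodes of equal color with $s\in N(u)\setminus N(u')$ and $s'\in N(u')\setminus N(u)$. Without the condition on colors, this number can be of order $k^2$.

**Proposition 5.** *Let $G\in\mathcal G_p$ and $l\ge3$. Let $\omega$ be a measure on $V^2$ of mass at most one with $\omega\le p^{-1}P\otimes P$. Then $\int\mathrm EZ_l\,d\omega\le C\sqrt k$ for an absolute constant $C$.*

Each of three layers thus gains a factor $k^{-1/2}$. This does not follow from a bound for individual pairs, because $u$ and $u'$ may differ only on vertices $w,w'$ that are themselves hard to separate. The proof uses a symmetry: $(w,w')$ are private neighbors of $(u,u')$ exactly when $(u,u')$ are private neighbors of $(w,w')$. Collisions therefore propagate along a reversible chain on pairs of vertices, and this chain rarely visits hard pairs.

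### 3.2 Training and Inference

We now take FastGCN with features and importance sampling on a fixed connected graph with $n$ vertices. Let $\hat A$ be the symmetric normalization of $A+I$, and let $q(u)\propto\|\hat A(:,u)\|^2$. Each layer draws $t$ samples from $q$. Let $S_l$ be the diagonal matrix whose entry at $u$ is the number of times $u$ is drawn in layer $l$, divided by $tq(u)$. The network is
$$H^{(0)}=X,\qquad H^{(l+1)}=\sigma(\hat AS_lH^{(l)}W^{(l)}+\mathbf 1\beta^{(l)}),$$
with the same output as before. Widths are unrestricted. For labels $y(v)\in[0,1]$ and parameters $\theta$, put
$$L_t(\theta)=\frac1n\sum_v\mathrm E(\hat f(v)-y(v))^2,\qquad \Lambda(\theta)=\prod_{l=0}^M\big(1+\|W^{(l)}\|_2+\|\beta^{(l)}\|_2\big).$$
Let $L(\theta)$ be the loss with all $S_l=I$, and let $L_{\rm GCN}=\inf_\theta L(\theta)$.

Consider the pairs of permutations $(\pi_0,\pi_1)$ such that
$$\hat A(\pi_1u,\pi_0w)=\hat A(u,w),\qquad X(\pi_0w,:)=X(w,:)\qquad\text{for all }u,w.\tag{3}$$
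Apart from the condition on $X$, these are the two-fold automorphisms of Lauri et al. (2011), that is, the side-preserving automorphisms of the bipartite double cover. They form a group. Write $\pi_l=\pi_{l\bmod2}$, and let $\bar y(v)$ be the mean of $y$ over the orbit of $v$ under the permutations $\pi_M$. Set $L_{\rm cover}=\frac1n\sum_v(y(v)-\bar y(v))^2$.

**Theorem 6.** *Suppose that $\hat A$ is nonsingular, $X$ has no zero row, and $M\ge\operatorname{diam}(G)+2$. If $\Lambda_t\to\infty$, then*
$$\lim_{t\to\infty}\ \inf_{\Lambda(\theta)\le\Lambda_t}L_t(\theta)=\begin{cases}L_{\rm GCN}&\text{if }\Lambda_t/\sqrt t\to0,\\ L_{\rm cover}&\text{if }\Lambda_t/\sqrt t\to\infty.\end{cases}$$

Chen et al. (2018) train with sampling and predict with the full network. Below the threshold, the two losses agree asymptotically. Above it, the best weights may rely on the noise, and switching the sampling off then destroys their advantage.

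### 3.3 Comparison with GCN and GraphSAGE

Fix an even integer $K\in[\frac4{3p},\frac{10}{3p}]$, so that $0.3p\le1/K\le0.75p$. The following three graphs are regular of degree $1/K$ and belong to $\mathcal G_p$:

- $G_1$ consists of $K$ disjoint cliques, with loops, of measure $1/K$ each.
- $G_2$ consists of $K/2$ disjoint complete bipartite graphs with sides of measure $1/K$.
- $G_3$ is the circle $\mathbb R/\mathbb Z$, with points adjacent when their distance is at most $1/(2K)$.

On $G_1$ every pattern has density $(Kp)^{-m}$. On $G_3$ a pattern with a cycle has a smaller density, because an edge outside a spanning tree fails with positive probability. With constant input, GCN returns the same constant on all three graphs. So does GraphSAGE (Hamilton et al., 2017), which samples a fixed number of neighbors. Neither can therefore estimate any pattern with a cycle. Tree densities are products of integrals of smaller tree densities, which GCN does approximate (see Böker et al., 2023).

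| Pattern | GCN | FastGCN |
|---|---|---|
| Tree | estimable | estimable |
| Bipartite, with a cycle | not estimable | estimable |
| With an odd cycle | not estimable | not estimable |

## 4 An Example

Let $\Gamma$ be the disjoint union of a triangle, a pentagon and a hexagon. Let $G$ be its complement and $X=\mathbf 1$. Then $G$ has diameter two and $\hat A=(\mathbf 1\mathbf 1^T-A_\Gamma)/12$. This matrix is nonsingular, since $\Gamma$ is regular and none of its three cycles has eigenvalue zero. Theorem 6 applies for $M\ge4$.

The pairs in (3) are the side-preserving automorphisms of the double cover of $\Gamma$, which consists of a decagon and three hexagons. Hence there are two orbits: the five vertices of the pentagon, and the other nine. GCN is constant on $G$, because $G$ is regular.

If $y$ indicates the pentagon, then $L_{\rm cover}=0$ and $L_{\rm GCN}=45/196$. The best sampled loss tends to zero, while the same weights without sampling do no better than a constant. If $y$ indicates the triangle, then $L_{\rm cover}=1/7$, since FastGCN cannot tell the triangle from the hexagon.

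## 5 Conclusions

We have characterized the expressive power of FastGCN. Sharing one sample within a layer lifts the model from trees to bipartite patterns, at the optimal statistical rate. Drawing the layers independently keeps it from going further.

Our theorems concern the existence of weights, and do not say that gradient descent finds them. We do not claim that three extra layers are necessary. Extending Theorem 1, in the sparse scaling, to graphs with widely varying degrees is a natural next step.

## A Proofs

Write $\mu=P/p$, so that $\mu(N(u))\le1$ and $tP=k\mu$. The letter $C$ denotes constants that may change from line to line. They are absolute in the proof of Proposition 5, which uses none of the other results.

### Proof of Theorem 1

Constants depend on $F$ and $M$. A *placement* of a rooted subgraph of $F$ is a homomorphism into the sampled graph that preserves levels and sends $o$ to $v$. Let $U$ be $k^{-m}$ times the number of placements of $F$. We compare $\tau_F$ with $U$, then $U$ with $T$, and finally compute $T$ by a network.

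*Step 1: from $\tau_F$ to $U$.* Classify placements by which vertices they send to the same node. Each class corresponds to a connected quotient of $F$, say with $i$ nonroot vertices. Keeping only a spanning tree of the quotient bounds the expected size of the class by $t^ip^i=k^i$. The injective class has expected size $(1-O(1/t))k^m\tau_F$, and all other classes have $i<m$. Hence $\mathrm EU=\tau_F+O(1/k)$.

Apply the same argument to two copies of $F$ glued at the root. It gives $\mathrm EU^2=\tau_F^2+O(1/k)$. Therefore, for every $v$,
$$\mathrm E|U-\tau_F|\le Ck^{-1/2}.\tag{4}$$

*Step 2: from $U$ to $T$.* Let $B=\lceil6k\rceil\le 7k$, and let $\Omega$ be the event that every reachable node has at most $B$ children. The expected number of reachable nodes at level $M-j$ is at most $k^j$. Given this level and those above it, the number of children of a node is binomial with mean at most $k$. It exceeds $B$ with probability at most $e^k2^{-6k}$. Thus $\Pr(\Omega^c)\le C/k$.

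Order the nonroot vertices $a_1,\dots,a_m$ by distance from $o$, and define
$$\Phi_j=\sum_\psi\ \sum_{c_{a_{j+1}},\dots,c_{a_m}}\ \prod_{i>j}\ \min_{b\in\operatorname{par}(a_i)}c_b[c_{a_i}].$$
Here $\psi$ runs over placements of the subgraph induced by $o,a_1,\dots,a_j$, and for these vertices $c_b$ is the color of $\psi(b)$. Then $\Phi_0=k^mT$ and $\Phi_m=k^mU$.

To compare $\Phi_{j-1}$ with $\Phi_j$, fix $\psi$ on $o,a_1,\dots,a_{j-1}$ and fix a color $c$ for $a_j$. For $b\in\operatorname{par}(a_j)$, let $X_b$ be the set of children of $\psi(b)$ with color $c$. The sum over the later colors is the same in $\Phi_{j-1}$ and $\Phi_j$, since it depends only on colors. It is multiplied by $\min_b|X_b|$ in the former and by $|\bigcap_bX_b|$ in the latter. On $\Omega$ it is at most $B^{m-j}$ whenever some $X_b$ is nonempty.

If $X_{b_0}$ is a smallest of these sets, then $|X_{b_0}\setminus X_b|\le|X_b\setminus X_{b_0}|$ for every $b$. Hence
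$$0\le\min_b|X_b|-\Big|\bigcap_bX_b\Big|\le\sum_b|X_{b_0}\setminus X_b|\le\sum_{b\ne b'}|X_b\setminus X_{b'}|\,|X_{b'}\setminus X_b|.$$
Summing the right side over $c$ gives $\sum_{b\ne b'}Z_l(\psi(b),\psi(b'))$, where $l\ge M-r\ge3$ is the level of $a_j$.

Let $F'$ be the part of $F$ strictly above level $l$, with $m'$ nonroot vertices. Each earlier vertex on level $l$ has at most $B$ images. So on $\Omega$,
$$0\le \Phi_{j-1}-\Phi_j\le B^{m-1-m'}\sum_{b\ne b'}\ \sum_{\psi\text{ placement of }F'}Z_l(\psi(b),\psi(b')).\tag{5}$$

Now let $v\sim P$. The function $Z_l$ is independent of the levels above $l$. Classify the placements of $F'$ as in Step 1. Classes that identify $b$ with $b'$ contribute zero. For any other class, with $i\le m'$ nonroot vertices, keep a spanning tree of the quotient. Its expected contribution to the inner sum is at most $k^i\int\mathrm EZ_l\,d\omega$, where $\omega$ is the $(b,b')$ marginal of $p\,\mu^{\otimes(i+1)}$ restricted to homomorphisms of that tree.

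Integrating out leaves one at a time shows that $\omega$ has mass at most $p\mu(V)=1$. To bound its density, drop one edge of the path between $b$ and $b'$, and integrate out the two remaining trees toward $b$ and $b'$. This gives $\omega\le p\,\mu\otimes\mu=p^{-1}P\otimes P$. By Proposition 5, the right side of (5) has expectation at most $Ck^{m-1/2}$. Summing over $j$,
$$\int\mathrm E\big[|T-U|\,1_\Omega\big]\,dP(v)\le Ck^{-1/2}.\tag{6}$$

*Step 3: the network.* Work on $\Omega$, where at most $N=2B^M$ nodes are reachable.

Any function $\varphi$ of an integer $z\in[0,R)$ is a linear combination of the units $\sigma(z-i)$, $-1\le i\le R-2$. The coefficients are the second differences of $\varphi$, extended by zero to negative integers. A fixed number of polynomially bounded nonnegative integers can be encoded linearly as one such integer. A layer of polynomial width and weights can therefore do the following. Each node receives the sums of its children's messages, and sends polynomially many messages, each a polynomially bounded function of a fixed number of these integer sums. The linear combinations and the factor $k$ are absorbed into the next weight matrix.

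We shorten colors to *names* by standard polynomial hashing. Put $R=\lceil k\rceil N^2(7N)^m$ and $Q_0=1$, and choose primes $Q_{l+1}\in(RQ_l,2RQ_l]$. A *seed* is a tuple $(\xi_l)_{l<M}$ with $\xi_l\in\mathbb F_{Q_{l+1}}$. Nodes at level $0$ have name $0$. A node $s$ at level $l+1$ has name
$$z(s)=\sum_{s'\text{ child of }s}\xi_l^{\,z(s')}\ \bmod Q_{l+1},\qquad 0^0=1 .$$
Equal colors give equal names. Call the seed *good* if the converse holds among the reachable nodes of each level.

Suppose that the converse holds at level $l$. Two reachable nodes of different colors at level $l+1$ then give different polynomials in $\xi_l$. These have degree less than $Q_l$ and coefficients at most $B<Q_{l+1}$, so they agree for at most a fraction $1/R$ of the values of $\xi_l$. Hence at most a fraction $N^2/R$ of the seeds are bad.

For a sequence $I$ of names, let $Y_s(I)$ count the downward paths from $s$ whose subsequent nodes bear these names. Then $Y_s(I)\le B^M$, and
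$$Y_s(\emptyset)=1,\qquad Y_s(i,I)=\sum_{s'\text{ child of }s}1\{z(s')=i\}\,Y_{s'}(I).$$
The names (with each power reduced before it is sent) and the tables $Y$ are thus computed by layers of the kind just described.

Fix one parent for each $a\ne o$. Given an assignment of names $(i_a)_{a\neq o}$, let $I_a$ list the names along the resulting path from $o$ to $a$, with $I_o=\emptyset$. Associate with the assignment the term
$$k^{-m}\prod_{a\ne o}\ \min_{b\in\operatorname{par}(a)}\frac{Y_v(I_b,i_a)}{Y_v(I_b)},$$
taken to be zero if some $Y_v(I_a)$ vanishes. It depends on at most $2|E(F)|$ table entries, so the last layer computes it.

For a good seed the ratios equal $c_b[c_a]$, and the terms sum to $T$. For any seed, at most $N^m$ terms are nonzero and each lies in $[0,7^m]$. There are polynomially many seeds and assignments. The network runs all seeds in parallel and averages the resulting sums. Before clipping, its output $\tilde f$ satisfies $|\tilde f-T|\le(7N)^mN^2/R\le1/k$ on $\Omega$.

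Together with (4) and (6), this gives
$$\int\mathrm E\big[|\tilde f-\tau_F|\,1_\Omega\big]\,dP\le Ck^{-1/2},\qquad\Pr(\Omega^c)\le C/k.\tag{7}$$
Clipping does not increase the error on $\Omega$, and it bounds the error by one elsewhere. ∎

### Proof of Proposition 2

Let $\eta=1/(6\sqrt{Mk})$. Modify $G_1$ so that half of its cliques have measure $\alpha_+=(1+\eta)/K$ and half have measure $\alpha_-=(1-\eta)/K$. The graph remains in $\mathcal G_p$. The two values $(\alpha_\pm/p)^m$ of $\tau_F$ differ by at least $2\eta\cdot0.3^m$.

The output at $v$ is a function of the numbers of samples that fall in its clique at each level. These are $M$ independent $\operatorname{Bin}(t,\alpha_\pm)$ variables. The relative entropy between the two laws is at most
$$Mt\,\frac{(\alpha_+-\alpha_-)^2}{\alpha_-(1-\alpha_-)}\le8Mk\eta^2=\frac29 .$$
By Pinsker's inequality, their total variation distance is at most $1/3$. The expected errors $e_\pm$ at the two kinds of vertices therefore satisfy $e_++e_-\ge\frac23\cdot2\eta\cdot0.3^m$.

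The error on this graph is $\frac{1+\eta}2e_++\frac{1-\eta}2e_-$, in which the two kinds have unequal weights. To account for this, let $\nu_\pm$ be the two laws. The error is at least $2\eta\cdot0.3^m$ times the mass of $\min(\frac{1+\eta}2\nu_+,\frac{1-\eta}2\nu_-)$. By the Cauchy–Schwarz inequality this mass is at least $\frac12\big(1-\sqrt{1-(1-\eta^2)\gamma^2}\big)$, where $\gamma=\sum\sqrt{\nu_+\nu_-}$.

For a single Bernoulli sample, the corresponding affinity is
$$1-\tfrac12(\sqrt{\alpha_+}-\sqrt{\alpha_-})^2-\tfrac12(\sqrt{1-\alpha_+}-\sqrt{1-\alpha_-})^2\ \ge\ 1-\frac{(\alpha_+-\alpha_-)^2}{4\alpha_-}\ \ge\ 1-p\eta^2,$$
because $1-\alpha_+\ge\alpha_-$. Hence $\gamma\ge1-Mk\eta^2=35/36$, and the mass exceeds $1/3$. The error is thus at least $\frac23\eta\cdot0.3^m=0.3^m/(9\sqrt{Mk})$. ∎

### Proof of Proposition 3

The output is a function $g(E)$ of the edge set $E$ of the sampled graph, whose node set is fixed. Expand $g$ as a multilinear polynomial in the edge indicators. The coefficient of the monomial indexed by $E$ is $\sum_{E'\subseteq E}(-1)^{|E\setminus E'|}g(E')$.

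Suppose that $E$ contains an edge whose upper end is not reachable in $E$. Adding or removing this edge changes no $g(E')$, so the coefficient vanishes. Every remaining $E$ forms, with the root, a connected layered graph, which is a bipartite pattern $F$. The samples are independent, so the expectation of its monomial is $p^m\tau_F(G,v)$. ∎

### Proof of Theorem 4

Necessity follows from Proposition 3 and $|f-\mathrm E\hat f|\le\mathrm E|f-\hat f|$. For sufficiency, approximate $f$ by a finite combination $\sum\alpha_F\tau_F$. Run the networks of Theorem 1 side by side at a common depth, and combine their outputs before clipping. By (7), the additional error tends to zero as $t\to\infty$.

For the last claim, consider $G_1$ and $G_2$ from Section 3.3. In both, the reachable part is determined by independent $\operatorname{Bin}(t,1/K)$ level sizes, with consecutive levels completely joined. The outputs therefore have the same law. A pattern with an odd cycle has density at least $0.3^m$ in $G_1$ and zero in $G_2$, so its error is at least $0.3^m/2$. ∎

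### Proof of Proposition 5

For a pair $e=(u,u')$, put $D=N(u)\setminus N(u')$ and $D'=N(u')\setminus N(u)$. Define
$$\delta(e)=\mu(D\cup D')\le2,\qquad x(e)=\min\{1,(k\delta(e))^{-1/2}\},\qquad\rho_l(e)=\Pr[c_l(u)=c_l(u')].$$
For $e'=(w,w')$, let $J(e,e')$ indicate that $w\in D$ and $w'\in D'$. The kernel $J$ is symmetric, and $\int J(e,e')\,d\mu^2(e')\le\delta(e)^2$. Set
$$\mathcal Tg(e)=\delta(e)^{-2}\int J(e,e')\,g(e')\,d\mu^2(e'),$$
with $\mathcal Tg(e)=0$ when $\delta(e)=0$. Then $\mathcal T1\le1$.

*Step 1: one layer.* We claim that for all $l\ge0$,
$$\rho_{l+1}\le x,\qquad\rho_{l+1}\le C\,(x^3+x\,\mathcal T\rho_l).\tag{8}$$
Both bounds are trivial if $k\delta\le1$, so assume $k\delta>1$. Condition on the levels below $l$. This fixes the finite partition of $V$ by $c_l$. A collision at level $l+1$ means that every color class receives equally many samples in $D$ and in $D'$.

Group the classes into $g$ groups that meet $D\cup D'$ in sets of $\mu$-measure $\delta_1,\dots,\delta_g>0$. Let $N_1,\dots,N_g$ count the samples in these sets. Given these counts, the splits between $D$ and $D'$ are independent binomials. The $i$th split is balanced with probability at most $(N_i+1)^{-1/2}$, because $\binom{2j}j4^{-j}\le(2j+1)^{-1/2}$. The multinomial theorem gives
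$$\mathrm E\prod_i\frac1{N_i+1}\le\frac1{(t+1)\cdots(t+g)\prod_ip\delta_i}.$$
By Jensen's inequality, the collision probability is at most
$$\prod_{i=1}^g(k\delta_i)^{-1/2}.\tag{9}$$
Taking $g=1$ proves the first bound in (8).

For the second bound, let $a_c$ and $b_c$ be the $\mu$-measures of color $c$ inside $D$ and $D'$. One of the following cases holds.

1. Every color has $a_c+b_c\le\delta/6$. Greedy grouping gives three groups of measure at least $\delta/6$ each. Then (9) bounds the probability by $Cx^3$.
2. Some color has $\min(a_c,b_c)\ge\delta/24$. The probability is at most $x\le576\,x\,\delta^{-2}\sum_ca_cb_c$.
3. Some color has $a_c+b_c>\delta/6$ and $\min(a_c,b_c)<\delta/24$. Say $a_c-b_c\ge\delta/12$. Let $\varphi$ equal $1_D-1_{D'}$ on this color class and zero elsewhere. A collision forces $\sum_j\varphi(u^{(l)}_j)=0$. Since $e^{-z}\le1-z+z^2$ on $[-1,1]$, we have $\int e^{-\varphi/24}dP\le1-p\delta/576$. The probability is therefore at most $e^{-k\delta/576}\le Cx^3$.

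Averaging over the lower levels gives $\mathrm E\sum_ca_cb_c=\delta^2\,\mathcal T\rho_l$, which proves (8).

*Step 2: three layers.* For $l\ge3$, apply the second bound in (8) twice and the first bound once. Using $x\le1$, $\mathcal T1\le1$ and $x_1x_2x_3\le x_1^3+x_2^3+x_3^3$, we obtain
$$\rho_l\le C\big(x^3+x\,\mathcal T(x^3)+x\,\mathcal T(x\,\mathcal Tx)\big)\le C\big(x^3+\mathcal T(x^3)+\mathcal T^2(x^3)\big).$$
The level-$l$ samples are independent of $c_l$, so $\mathrm EZ_l\le k^2\delta^2\,\mathcal T\rho_l$. Define measures $\omega_j$ by $\int g\,d\omega_j=\int\delta^2\,\mathcal T^jg\,d\omega$. Then
$$\int\mathrm EZ_l\,d\omega\le Ck^2\sum_{j=1}^3\int x^3\,d\omega_j.\tag{10}$$

Each $\omega_j$ has mass at most $4$. We also have $\omega_j\le\delta^2\,p\mu^2$. This holds for $j=0$ by hypothesis. If it holds for $j$, then the density of $\omega_{j+1}$ at $e'$ with respect to $p\mu^2$ is at most $\int J(e,e')\,d\mu^2(e)$. By the symmetry of $J$, this is at most $\delta(e')^2$.

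*Step 3: close pairs are rare.* We have $p\mu^2\{\delta<1/8\}\le8$. This is trivial for $p=1$. For $p<1$, the inequality $\delta(u,u')<1/8$ forces $\mu(N(u)\cap N(u'))\ge1/8$, while
$$\int\mu(N(u)\cap N(u'))\,d\mu(u')=\int_{N(u)}\mu(N(w))\,d\mu(w)\le1 .$$
So for each $u$ the set of such $u'$ has $\mu$-measure at most $8$, and we integrate over $u$ against $p\mu=P$.

Splitting the integral at $\delta=1/8$ now gives
$$\int x^3\,d\omega_j\le k^{-3/2}\Big(4\cdot8^{3/2}+\int_{\{\delta<1/8\}}\delta^{1/2}\,p\,d\mu^2\Big)\le Ck^{-3/2}.$$
Substituting into (10) completes the proof. ∎

### Proof of Theorem 6

Constants depend on $G$, $X$ and $M$, but not on the widths.

*Small weights.* We have $\|S_l\|_2\le1/\min q$ and $\mathrm E\|S_l-I\|_2^2\le C/t$. Let $\bar H^{(l)}$ be the embedding without sampling. Its Frobenius norm is at most $C$ times the product of the first $l$ factors of $\Lambda(\theta)$. Moreover,
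$$\|H^{(l+1)}-\bar H^{(l+1)}\|_F\le C\|W^{(l)}\|_2\Big(\|H^{(l)}-\bar H^{(l)}\|_F+\|S_l-I\|_2\,\|\bar H^{(l)}\|_F\Big).$$
Induction gives $|\sqrt{L_t(\theta)}-\sqrt{L(\theta)}|\le C\Lambda(\theta)/\sqrt t$. As $\Lambda_t\to\infty$, the first case follows.

*The lower bound.* Let $(\pi_0,\pi_1)$ satisfy (3). Since $\hat A$ is symmetric, $\hat A(\pi_{l+1}u,\pi_lw)=\hat A(u,w)$ for all $l$, and both permutations preserve $q$. Applying $\pi_l$ to the samples of layer $l$ thus preserves their joint law. By induction on $l$, it moves the row $H^{(l)}(u,:)$ to position $\pi_lu$. Hence $\mathrm E\hat f$ is constant on orbits, and $L_t(\theta)\ge L_{\rm cover}$ for all $t$ and $\theta$.

*Large weights: the first layer.* Fix $\varepsilon>0$. Choose a generic vector $a$, and put $g=Xa$ and $\bar s=\hat Ag$. Then $g$ has no zero entry, and $\bar s(u)=\bar s(u')$ only if $\hat AX$ has equal rows at $u$ and $u'$.

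Let $s=\hat AS_0g$. The vector $\sqrt t(s-\bar s)$ converges in law to a centered Gaussian vector $\zeta$. If $u\ne u'$ and $\bar s(u)=\bar s(u')$, then
$$\operatorname{Var}(\zeta(u)-\zeta(u'))=\sum_w\frac{(\hat A(u,w)-\hat A(u',w))^2g(w)^2}{q(w)}>0,$$
because the rows of $\hat A$ are distinct. We can therefore choose finitely many disjoint compact intervals $I_j$ such that, with probability at least $1-\varepsilon$, every $\zeta(u)$ lies in the interior of one of them and vertices with equal $\bar s$ lie in different ones.

Call a labeling $\ell(u)=(\bar s(u),j(u))$ *valid* if it is injective. As $\alpha$ ranges over the values of $\bar s$, the intervals $\alpha+I_j/\sqrt t$ are disjoint for large $t$, with gaps of order at least $t^{-1/2}$. For each of them, take a trapezoidal function equal to one on that interval and zero on the others. It is a signed sum of four ReLUs with weights and biases $O(\sqrt t)$.

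Let the first layer apply these ReLUs to $s$, and absorb the signs into $W^{(1)}$. For large $t$, with probability at least $1-2\varepsilon$, the second layer receives the one-hot encoding of a valid labeling.

*Large weights: the remaining layers.* For a valid $\ell$, define formal sums
$$c^\ell_1=\ell,\qquad c^\ell_{l+1}(v)=\sum_u\hat A(v,u)\,[c^\ell_l(u)].$$
Each $c^\ell_l$ is injective, again because the rows of $\hat A$ are distinct. We claim that $c_M^\ell(v)=c_M^{\ell'}(v')$ implies that $v$ and $v'$ lie in the same orbit.

Say that $u'$ matches $u$ at level $l$ if $c_l^{\ell'}(u')=c_l^\ell(u)$. If $u$ has a match at level $l\ge2$, then $u$ and each of its neighbors have a match at level $l-1$. Since $M-2\ge\operatorname{diam}(G)$, every vertex has a match at levels $2$ and $1$. By injectivity, these matches define permutations $\pi_0$ and $\pi_1$, respectively.

Comparing coefficients at level $2$ gives $\hat A(\pi_0u,\pi_1w)=\hat A(u,w)$. By symmetry, this is the first condition of (3). Induction then gives $c_l^{\ell'}(\pi_lu)=c_l^\ell(u)$ for all $l\ge1$, so $v'=\pi_Mv$. Finally, $\ell'(\pi_1u)=\ell(u)$ implies
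$$\sum_w\hat A(u,w)X(\pi_0w,:)=(\hat AX)(\pi_1u,:)=(\hat AX)(u,:).$$
As $\hat A$ is nonsingular, the second condition of (3) holds. This proves the claim.

Thus $\bar y(v)$ is a function of $c_M^\ell(v)$. There are finitely many valid labelings. Any function on a finite subset of a Euclidean space is computed by one ReLU layer and a linear map: project the set injectively to a line and interpolate. Without sampling, each subsequent layer can therefore turn the one-hot encoding of $c_l^\ell$ into that of $c_{l+1}^\ell$, and the output can be made equal to $\bar y(v)$.

These later weights do not depend on $t$. Since $S_l\to I$ in probability and the output is clipped, the resulting parameters $\theta_t$ satisfy
$$\Lambda(\theta_t)=O(\sqrt t),\qquad\limsup_{t\to\infty}L_t(\theta_t)\le L_{\rm cover}+2\varepsilon .$$
If $\Lambda_t/\sqrt t\to\infty$, then $\Lambda(\theta_t)\le\Lambda_t$ for large $t$. Letting $\varepsilon\to0$ proves the second case. ∎
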